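# Projection-free Online Learning over Unitarily Invariant Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

On matrix domains, projection-free online learning is meant to spare the learner a singular value decomposition (SVD) in every round. However, its cost is usually counted in linear optimization steps, and on most norm balls such a step is itself computed by an SVD. In this paper, we determine, up to logarithmic factors, how many rank-one updates are needed on the ball $\mathcal K$ of an arbitrary unitarily invariant norm. For nonsmooth convex losses with unknown functional variation $V_T$, our algorithm attains $\tilde O(\sqrt T+T^{2/3}V_T^{1/3})$ dynamic regret with $\tilde O(r(\mathcal K))$ matrix-vector products and rank-one updates per round. Here $r(\mathcal K)$ is the squared ratio of the trace-norm radius of $\mathcal K$ to its Frobenius radius. We prove a matching lower bound for every $\mathcal K$, and obtain the tradeoff between static regret and the number of updates. With matrix multiplication exponent $\omega$, the algorithm takes nearly linear amortized time on every Schatten-$p$ ball with $p\le 2/(\omega-1)$, which includes all $p\le1.457$. For each remaining $p\ne2$, a polynomially faster learner would speed up approximate matrix multiplication.

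## Introduction

In online convex optimization (OCO), a learner picks $X_t$ from a convex set $\mathcal K$ in each round $t=1,\dots,T$, and then pays a convex loss $f_t(X_t)$. Its static and dynamic regret are

$$R_S=\sum_{t=1}^Tf_t(X_t)-\min_{X\in\mathcal K}\sum_{t=1}^Tf_t(X),\qquad R_D=\sum_{t=1}^Tf_t(X_t)-\sum_{t=1}^T\min_{X\in\mathcal K}f_t(X).$$

The second is controlled through the functional variation $V_T=\sum_{t=2}^T\max_{X\in\mathcal K}|f_t(X)-f_{t-1}(X)|$. The benchmark rate is $\sqrt T+T^{2/3}V_T^{1/3}$, which is minimax under noisy gradient feedback (Besbes, Gur, and Zeevi 2015).

Wan, Xue, and Zhang (2021) reached this rate for nonsmooth losses without projections, and tested their algorithm Multi-OCG+ on matrix completion. Their guarantee uses order $T$ linear optimization steps per round. This count is now known to be necessary in the worst case if the set is accessible only through linear optimization (Aggarwal 2026; Weibel et al. 2026).

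However, oracle counts do not tell us when optimal regret is cheaper than projection. Matrix constraints are usually explicit. Moreover, on a Schatten-$p$ ball with $p\notin\{1,2\}$, linear optimization is computed by an SVD (Garber and Hazan 2015), so even one such step per round saves nothing.

We study this question for all unitarily invariant norm balls, and show that the cost per round is governed by

$$r(\mathcal K)=\frac{\max_{X\in\mathcal K}\|X\|_*^2}{\max_{X\in\mathcal K}\|X\|_F^2}.$$

For Schatten-$p$ balls of $n\times n$ matrices, the amortized costs per round are as follows, up to logarithmic factors.

| Range of $p$ | Operations of cost $O(n^2)$ | Time with fast multiplication |
|---|---|---|
| $1\le p\le 2/(\omega-1)$ | $n^{2-2/p}$ | $n^2$ |
| $2/(\omega-1)<p<2$ | $n^{2-2/p}$ | $n^{\omega+1-2/p}$ |
| $p=2$ (gradient descent) | $1$ | $n^2$ |
| $2<p\le\infty$ | $n$ | $n^\omega$ |

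The middle column is unconditionally optimal among learners that use rank-one updates, gradients and linear combinations. An improvement in the second or fourth entry of the last column would carry over to approximate matrix multiplication. For $1<p<2$, a whole round thus costs polynomially less than the known implementations of one linear optimization step.

Our algorithm, layered mirror descent (LMD), has three main ingredients.

- Its iterate is a sum of spectral layers. Layers of high rank move slowly and are rarely recomputed.
- It handles the constraint through an auxiliary vector of singular values. Each correction to the matrix then involves a single Ky Fan norm, and an expensive correction lowers the potential by a correspondingly large amount.
- Too many corrections certify negative regret, which pays for a restart with half the step size.

## Related Work

This section covers the closest results on the two kinds of regret, and the sources of our tools.

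### Static Regret

Online gradient descent has $O(\sqrt T)$ regret with one projection per round (Zinkevich 2003). Hazan and Kale (2012) obtained $O(T^{3/4})$ with one linear optimization step. Matching oracle lower bounds were proved by Sinha (2026), Aggarwal (2026), and Weibel et al. (2026). Better rates are available with a membership oracle or on curved sets (Mhammedi 2022a,b), but the standard implementations of these oracles on Schatten balls again use an SVD.

On the spectrahedron, Allen-Zhu and Li (2017) and Carmon et al. (2019) avoid eigendecompositions by playing random low-rank sketches. Their guarantees concern linear losses that are independent of the current sketch. Ours cover nonsmooth losses, whose subgradients depend on the decision. Lower bounds based on sparsity are classical for Frank–Wolfe methods (Jaggi 2013). Ours remain valid after the iterate has reached full rank.

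We borrow singular value thresholding as a mirror map from Cai, Candès, and Shen (2010), and the pairing of infeasible iterates with nearby feasible decisions from Garber and Kretzu (2022). Our shrinkage is the sorted-$\ell_1$ proximal map of Bogdan et al. (2015). Postponing high-rank updates to exploit fast multiplication is familiar from interior point methods (Cohen, Lee, and Song 2019). Musco et al. (2018) related Schatten norm estimation to matrix multiplication.

### Dynamic Regret

Besbes, Gur, and Zeevi (2015) introduced restarting for a known $V_T$, and Zhang et al. (2018) removed the need to know it. Wan, Xue, and Zhang (2021) combine projection-free learners with different restart periods by exponential weights. We reuse that outer scheme, with linearized losses as in Zhang, Lu, and Zhou (2018). Later work reduced the number of linear optimization steps by assuming smoothness (Wan, Zhang, and Song 2023) or by accepting a slower rate (Wang et al. 2024).

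## Main Results

After the preliminaries, we describe LMD and its version for an unknown variation. We then state the lower bounds.

### Preliminaries

Let $m\ge n$. We write $\sigma(X)\in\mathbb R^n$ for the decreasing singular values of $X\in\mathbb R^{m\times n}$, and $\|X\|_{(k)}=\sum_{i\le k}\sigma_i(X)$ for the Ky Fan norms. The vector $\mathbf 1_k$ has $k$ ones followed by zeros.

**Assumption 1** *The set $\mathcal K\subset\mathbb R^{m\times n}$ is the unit ball of a unitarily invariant norm, and $D=\max_{X\in\mathcal K}\|X\|_F$.*

**Assumption 2** *Each $f_t$ is convex. After playing $X_t$, the learner receives a subgradient $\nabla_t$ at $X_t$ with $\|\nabla_t\|_F\le G$.*

By Ky Fan's dominance theorem, $X\in\mathcal K$ whenever some $Y\in\mathcal K$ has $\|X\|_{(k)}\le\|Y\|_{(k)}$ for all $k$. Define

$$d_k=\max_{X\in\mathcal K}\frac{\|X\|_{(k)}}{\sqrt k},\qquad r_\omega(\mathcal K)=\max_{k\le n}\frac{k^{\omega-2}d_k^2}{D^2}.$$

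Then $d_k\le D$, the sequence $kd_k^2$ is nondecreasing, and $r_3(\mathcal K)=nd_n^2/D^2=r(\mathcal K)\ge1$. Every $X\in\mathcal K$ has $\sigma_k(X)\le d_k/\sqrt k$. Conversely, dominance gives

$$\operatorname{rank}X\le k,\quad\|X\|_{\rm op}\le d_k/\sqrt k\quad\Longrightarrow\quad X\in\mathcal K.\tag{1}$$

For the Schatten-$p$ ball, $d_k=k^{1/2-1/p}$ and $D=\max\{1,d_n\}$.

Let $\mathcal S_\theta(M)$ replace each singular value $\sigma$ of $M$ by $(\sigma-\theta)_+$. This is the proximal map of $\theta\|\cdot\|_*$ and the gradient of $\frac12\|\mathcal S_\theta(M)\|_F^2$. In particular,

$$\|\mathcal S_\theta(M)-\mathcal S_\theta(M')\|_F^2\le\langle\mathcal S_\theta(M)-\mathcal S_\theta(M'),M-M'\rangle.\tag{2}$$

We count exact arithmetic operations, and let $\omega\in(2,3]$ be any exponent for which square matrices can be multiplied in $O(n^\omega)$ time. One may take $\omega=2.372$ (Alman et al. 2025). The notation $\tilde O$ hides powers of $\log(mT/\beta)$, where $\beta$ is the failure probability. We use two known routines.

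- A QR factorization of an $m\times l$ matrix takes $\tilde O(ml^{\omega-1})$ time (Demmel, Dumitriu, and Holtz 2007).
- A symmetric $l\times l$ matrix of norm at most one can be diagonalized, with backward error and loss of orthogonality at most $\zeta$, in $O(l^\omega\operatorname{polylog}(l/\zeta))$ time (Sobczyk 2025).

Together they give an SVD of an $l\times n$ matrix $B$, $l\le n$, with exactly orthonormal factors and any inverse-polynomial error, in $\tilde O(nl^{\omega-1})$ time. Indeed, diagonalize $BB^\top$ and orthonormalize its eigenvectors $U$. The rows of $U^\top B$ are nearly orthogonal, so it suffices to discard the very short ones and orthonormalize the rest.

### LMD for a Fixed Horizon

By rescaling, assume $G=D=1$. Let $J=\lfloor\log_2n\rfloor+1$. For each *level* $j=0,\dots,J-1$, set

$$I_j=[2^j,2^{j+1})\cap[n],\quad w_j=\max_{k\ge2^j}d_k^2,\quad\Delta_j=(2^jw_j)^{-1/2},\quad\theta_j=(J-j)\Delta_j.$$

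Since $kd_k^2$ is nondecreasing,

$$1\ge w_j\ge w_{j+1}\ge w_j/2,\qquad\theta_j-\theta_{j+1}\ge\Delta_j.\tag{3}$$

The layers, mirror map and potential are

$$A_j(M)=w_j\mathcal S_{\theta_j}(M),\qquad W(M)=\sum_jA_j(M),\qquad\Psi(M)=\sum_j\frac{\|A_j(M)\|_F^2}{2w_j}.$$

Thus $\nabla\Psi=W$, and $A_j$ is $w_j$-Lipschitz.

For a horizon $\gamma$, put $\delta=1/\sqrt\gamma$ and $\rho=3300J^3\delta$. LMD stores a dual matrix $M$ and an outdated copy $\hat A_j$ of each layer, together with its SVD. A counter $L_j$ bounds the distance that $M$ has traveled since that copy was made. Write

$$\mathbf a_j=\sigma(\hat A_j),\qquad\mathbf a=\sum_j\mathbf a_j,\qquad\hat W=\sum_j\hat A_j,\qquad\hat\Psi=\sum_j\frac{\|\mathbf a_j\|_2^2}{2w_j}.$$

A **refresh** of level $j$ recomputes $\hat A_j$ by subspace iteration (Lemma 2) and sets $L_j=0$. It then projects $\mathbf a_j-\rho\mathbf q$, where $q_i=\sqrt i-\sqrt{i-1}$, onto the cone $\mathcal M$ of nonnegative nonincreasing vectors. This isotonic regression takes $O(n)$ time. Call the result $\mathbf x_j$. The refresh stores the matrix $\hat X_j$ with singular values $\mathbf x_j$ and the singular vectors of $\hat A_j$.

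LMD also stores a vector $\mathbf y$ in $\mathcal C=\{\mathbf y\in\mathbb R_+^n:\operatorname{diag}(\mathbf y)\in\mathcal K\}$. Let $\mathbf w$ be the vector equal to $w_j$ on $I_j$, and let $\|\mathbf y\|_w^2=\sum_j\sum_{i\in I_j}y_i^2/w_j$. A **vector projection** of $\mathbf y'$ is any $\mathbf y^+\in\mathcal C$ such that

$$\|\mathbf y^+-\mathbf z\|_w^2\le\|\mathbf y'-\mathbf z\|_w^2+\delta^2\quad\text{for all }\mathbf z\in\mathcal C.$$

Apart from $D$ and the numbers $d_k$, this is our only access to $\mathcal K$. For a Schatten-$p$ ball it is a separable problem with one multiplier, solved by nested bisection in $\tilde O(n)$ time.

Call an index $k$ **violated** if $\langle\mathbf 1_k,\mathbf a-\mathbf y\rangle>\rho\sqrt k$. Algorithm 1 responds to a violation, and Algorithm 2 is the full method.

**Algorithm 1** Cut$(k)$

1. Let $k\in I_\ell$, $\alpha=\delta/w_\ell$ and $\mathbf s=\mathbf 1_k/\sqrt k$.
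2. Collect the leading $\min\{k,\operatorname{rank}\hat A_j\}$ singular pairs of every $\hat A_j$. By QR, find projectors $P,P'$ of rank at most $Jk$ whose ranges contain the left and right vectors, respectively.
3. Working in these ranges, compute an SVD of $P\hat WP'$ with Frobenius error at most $\delta$. Let $S=k^{-1/2}\sum_i\mathbf u_i\mathbf v_i^\top$ over its leading $k$ pairs, or over all pairs if there are fewer.
4. Set $M\leftarrow M-\alpha S$, and add $\alpha$ to every $L_j$.
5. Replace $\mathbf y$ by a vector projection of $\mathbf y+\alpha\,\mathbf w\circ\mathbf s$, where $\circ$ is the entrywise product.

**Algorithm 2** LMD$(\gamma)$

1. Set $\eta=\delta$. Set $M$, $\mathbf y$, a counter $b$, and all $L_j,\hat A_j,\hat X_j$ to zero. A *restart* halves $\eta$ and sets these other variables to zero again.
2. In each round $t=1,\dots,\gamma$, perform the following steps.
   - (a) Refresh every level with $L_j\ge\delta/w_j$.
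   - (b) If $\hat\Psi>49J^2$, restart and go to (e).
   - (c) If no index is violated, go to (e). Otherwise take a violated $k\in I_\ell$ and add $1/w_\ell$ to $b$.
   - (d) If $b>\gamma$, restart and go to (e). Otherwise run Cut$(k)$ and return to (a).
   - (e) Play $X_t=\sum_j\hat X_j$ and receive $\nabla_t$. Set $M\leftarrow M-\eta\nabla_t$, and add $\eta$ to every $L_j$.

**Theorem 1** *Under Assumptions 1 and 2, LMD always plays in $\mathcal K$. Even if $\nabla_t$ is chosen after seeing $X_t$, the following hold with probability at least $1-\beta$.*

1. *For every $U\in\mathcal K$,*
$$\sum_{t=1}^\gamma\langle\nabla_t,X_t-U\rangle\le3305J^{9/2}GD\sqrt\gamma.$$
2. *Level $j$ has $O(\gamma w_j\log(2\gamma))$ refreshes and cuts, and none if $w_j<1/(2\gamma)$. Each uses at most one vector projection and $\tilde O(mn2^{j(\omega-2)})$ time. With classical multiplication, each uses $\tilde O(2^j)$ matrix-vector products and rank-one updates.*

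To describe smaller budgets, define

$$\mathcal N(\varepsilon)=\max\{kd_k^2/\varepsilon^2:\ d_k\ge\varepsilon\},\qquad\max\emptyset=0.$$

**Corollary 1** *For every $\varepsilon\ge D/\sqrt T$, static regret $\tilde O(G\varepsilon T)$ is attainable with $\tilde O(\mathcal N(\varepsilon))$ matrix-vector products and rank-one updates in total, with probability at least $1-\beta$.*

**Remark** If the last index $k$ with $d_k\ge\varepsilon$ is less than $n$, then $k\le\mathcal N(\varepsilon)\le k+1$. The entire game then needs about as many rank-one updates as writing down a single matrix of rank $k$.

### Multi-LMD for Unknown Function Variations

**Algorithm 3** Multi-LMD

1. For each $\gamma\in\mathcal H=\{2^i:0\le i\le\log_2T\}$, create an expert that starts a new copy of LMD$(\gamma)$ every $\gamma$ rounds.
2. In round $t$, receive their decisions $X_t^\gamma$ and play $X_t=\sum_\gamma\pi_t^\gamma X_t^\gamma$. The weights sum to one and satisfy
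$$\pi_t^\gamma\propto\exp\Big(-\frac{\sqrt{2\ln|\mathcal H|}}{GD\sqrt T}\sum_{s<t}\langle\nabla_s,X_s^\gamma\rangle\Big).$$
3. Send the subgradient $\nabla_t$ at $X_t$ to every expert.

**Theorem 2** *Under Assumptions 1 and 2, with probability at least $1-\beta$, Multi-LMD ensures*

$$R_D=\tilde O\big(GD\sqrt T+(GDT)^{2/3}V_T^{1/3}\big).$$

*Its amortized cost per round is one subgradient, $\tilde O(1)$ vector projections, and $\tilde O(mn\,r_\omega(\mathcal K))$ time. With classical multiplication, it uses $\tilde O(r(\mathcal K))$ matrix-vector products and rank-one updates per round.*

Substituting $d_k=k^{1/2-1/p}$ gives the following.

**Corollary 2** *On the Schatten-$p$ ball with $1\le p\le2$, Multi-LMD takes amortized time $\tilde O(mn\max\{1,n^{\omega-1-2/p}\})$ per round. This is $\tilde O(mn)$ for every $p\le2/(\omega-1)$, in all dimensions and for all horizons.*

### Lower Bounds

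A **rank-one learner** keeps a pool of matrices, initially $\{0\}$, and must play a member of it. One *operation* adds $aY+a'Y'+\mathbf u\mathbf v^\top$ to the pool, where $Y,Y'$ belong to the pool and the scalars and vectors are arbitrary. The learner may randomize and sees past losses in full. All other computation is free.

A **matrix-free learner** has one more operation. It may add the minimum-norm subgradient of a past loss at any pool member, feasible or not.

Multi-LMD is a rank-one learner with $\tilde O(r(\mathcal K))$ operations per round. Projected gradient descent is one with $n$ operations per round.

For $\Lambda\ge1$, call a learner **$\Lambda$-optimal** if, for every fixed loss sequence,

$$\mathbb E R_D\le\Lambda\big(GD\sqrt T+(GDT)^{2/3}V_T^{1/3}\big).$$

With $\beta=1/T$, Theorem 2 gives a polylogarithmic $\Lambda$.

**Theorem 3** *There are absolute constants $c,C>0$ such that the following hold for every $\mathcal K$ in Assumption 1 and every learner that uses at most $Q$ operations.*

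1. *If $n\ge C\ln T$ and $T\ge C\Lambda^3n$, a $\Lambda$-optimal rank-one learner has $Q\ge c\,r(\mathcal K)T/\Lambda^3$.*
2. *On the Schatten-$p$ ball with $p\ne2$, the same holds for matrix-free learners, with constants depending on $p$.*
3. *Let $\varepsilon\ge D/\sqrt T$, and suppose the last index $k$ with $d_k\ge\varepsilon$ satisfies $k\ge C\ln(2T)$. If $Q\le c\,\mathcal N(\varepsilon)$, a rank-one learner has $\mathbb ER_S\ge cG\varepsilon T$ against some adversary that chooses linear losses after seeing the decisions.*

The last result places no restriction on how the learner computes.

**Theorem 4** *Fix $p\in[1,\infty]\setminus\{2\}$ and $\xi\in(0,1)$. There is $C=C(p,\xi)$ with the following property. Let $n=3N$, $B=\lceil C\Lambda^3n^{\max\{0,2/p-1\}}\rceil$, and $T=hB$ for an integer $h\ge1$. Suppose a $\Lambda$-optimal learner on the Schatten-$p$ ball in $\mathbb R^{n\times n}$ takes amortized time $\mathcal T\ge n^2$ per round, where a value or subgradient query is charged $n^2$.*

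*Then the products of any $h$ pairs of $N\times N$ matrices of operator norm at most one can be estimated in $O(B\mathcal T)$ time per pair, with average expected Frobenius error at most $\xi\sqrt N$.*

**Remark** For orthogonal factors, this is relative error $\xi$. If $p>2/(\omega-1)$ and $p\ne2$, saving a factor $n^c$ over Multi-LMD would give such products in time $\tilde O(N^{\omega-c})$. We know of no method for this task that is polynomially faster than exact multiplication. Theorem 4 is a reduction, and we do not claim an unconditional lower bound on running time.

## Theoretical Analysis

We prove Theorem 1 from four lemmas, then prove the lemmas and the remaining results. We take $G=1$ throughout, and $D=1$ in the upper bounds.

### Proof of Theorem 1

**Lemma 1** *For every $U\in\mathcal K$ and every $M$,*

$$\|\sigma(U)\|_w^2\le J,\qquad\langle M,U\rangle\le\tfrac12\Psi(M)+2J^2.$$

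*If $\Psi(M)\le100J^2$, at most $1600J^22^j$ singular values of $M$ exceed $(1-\frac1{2J})\theta_j$.*

**Lemma 2** *A refresh of level $j$ can be implemented at the cost stated in Theorem 1, and always returns an SVD with $\tilde O(2^j)$ terms. If $\Psi(M)\le100J^2$ and $\|M\|_F\le2/\delta$, then with probability at least $1-\beta/(J\gamma(\gamma+1))$ it returns $\hat A_j=A_j(N_j)$ for some $N_j$ with $\|N_j-M\|_F\le\delta$.*

**Lemma 3** *The matrices $\hat X_j$ are well defined, and $\|\sum_j\hat X_j-\hat W\|_F\le J^{3/2}\rho$. If no index is violated, then $\sum_j\hat X_j\in\mathcal K$.*

Call the state *accurate* if, for every $j$,

$$\hat A_j=A_j(N_j)\quad\text{for some }N_j\text{ with }\|N_j-M\|_F\le\min\{2\delta/w_j,\,3/\delta\}.$$

In an accurate state $w_j\|N_j-M\|_F^2\le6$, so the triangle inequality gives

$$\|\hat W-W(M)\|_F\le2J\delta,\qquad\Big|\sqrt{\hat\Psi}-\sqrt{\Psi(M)}\Big|\le\sqrt{3J}.\tag{4}$$

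For $U\in\mathcal K$, define

$$\Phi=\Psi(M)-\langle M,U\rangle+\tfrac12\|\mathbf y-\sigma(U)\|_w^2.$$

**Lemma 4** *Suppose the state is accurate, $\Psi(M)<100J^2$, and $k\in I_\ell$ is violated. Then Cut$(k)$ does not increase $\Psi(M)$, and it decreases $\Phi$ by at least $12J^2/(\gamma w_\ell)$ for every $U\in\mathcal K$.*

Feasibility follows from Lemma 3.

Call the time between restarts an *epoch*. In one epoch, the gradient steps have total length at most $\delta\gamma$, and so do the executed cuts. Hence $M$ travels at most $2\delta\gamma=2/\delta$. A round contains at most $\gamma$ cuts, so there are at most $J\gamma(\gamma+1)$ refreshes. We work on the event that all those meeting the hypotheses of Lemma 2 succeed. It has probability at least $1-\beta$.

We claim that $\Psi(M)<100J^2$ at all times, and that the state is accurate after step (a). Both properties hold in the zero state. Given the first, Lemma 2 yields $\|N_j-M\|_F\le L_j+\delta$. After step (a) we have $L_j\le\min\{\delta/w_j,2/\delta\}$, which gives accuracy. Cuts preserve the first property by Lemma 4. Finally, $\sqrt\Psi$ is $\sqrt{J/2}$-Lipschitz, so step (b) and (4) show that after a gradient step

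$$\sqrt{\Psi(M)}\le7J+\sqrt{3J}+\sqrt{J/2}<10J.$$

The claim follows by induction.

Let $W_t$ be the value of $W(M)$ when $X_t$ is played. Since $W$ is $J$-Lipschitz, a gradient step increases $\Phi$ by at most $-\eta\langle\nabla_t,W_t-U\rangle+J\eta^2/2$. By Lemma 1, an epoch starts with $\Phi\le J/2$, and always $\Phi\ge\frac12\Psi(M)-2J^2$. If an epoch ends in step (d), we append its unexecuted cut for the analysis. Summing over the epoch gives

$$\eta\sum_{t\in\text{epoch}}\langle\nabla_t,W_t-U\rangle\le3J^2-\tfrac12\Psi(M_{\rm end})-\frac{12J^2b_{\rm end}}\gamma.\tag{5}$$

If the epoch ends in step (b), then $\Psi(M_{\rm end})>25J^2$ by (4). If it ends in step (d), then $b_{\rm end}>\gamma$. In both cases the right side of (5) is at most $-9J^2$.

Thus an epoch that ends in a restart contributes at most $-9J^2/\eta$ to the regret of $W_t$. The next epoch contributes at most $6J^2/\eta$. The total is therefore negative if there is a restart, and at most $3J^2/\delta$ otherwise. By Lemma 3 and (4),

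$$\sum_{t=1}^\gamma\langle\nabla_t,X_t-U\rangle\le\frac{3J^2}\delta+\gamma(J^{3/2}\rho+2J\delta)\le3305J^{9/2}\sqrt\gamma.$$

It remains to count the work. We have $\|W_t\|_F\le\sqrt{2J\Psi}\le15J^2$. Taking $U=0$ in (5), an epoch that ends in a restart must have $15\eta\gamma\ge9$. Hence there are $O(\log(2\gamma))$ epochs. Each has at most $2\gamma w_j$ refreshes and $\gamma w_j$ executed cuts at level $j$.

A cut at level $j$ consists of $\tilde O(1)$ factorizations and products with blocks of width $\tilde O(2^j)$. Splitting the products into square blocks gives the stated cost. All remaining work takes $O(Jmn)$ time per round. ∎

### Proof of Lemma 1

Write $U=\sum_jU_j$, where $U_j$ contains the SVD terms indexed by $I_j$. Since $\sigma_{2^j}(U)^2\le w_j/2^j$, we have $\|U_j\|_F^2\le w_j$ and $\|U_j\|_*\le1/\Delta_j$. This proves the first inequality. As $\|M-\mathcal S_{\theta_j}(M)\|_{\rm op}\le\theta_j$,

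$$\langle M,U_j\rangle\le\frac{\theta_j}{\Delta_j}+\sqrt{w_j}\,\|\mathcal S_{\theta_j}(M)\|_F\le J+1+\frac{w_j}4\|\mathcal S_{\theta_j}(M)\|_F^2.$$

Summing over $j$ proves the second.

The last claim is trivial for $j=J-1$. Otherwise, by (3), a singular value above $(1-\frac1{2J})\theta_j$ exceeds $\theta_{j+1}+\Delta_j/2$. It contributes at least $w_{j+1}\Delta_j^2/8\ge2^{-j}/16$ to $\Psi(M)$. ∎

### Proof of Lemma 2

Put $\theta=\theta_j$, $H^*=\mathcal S_\theta(M)$ and $l=\min\{n,1600J^22^j\}$. The preceding proof shows that $\sum_jw_j\ge D^2=1$. Hence $w_0\ge1/J$ and $\theta\le J^{3/2}$.

We first approximate $H^*$ by standard subspace iteration (Halko, Martinsson, and Tropp 2011). Draw a Gaussian $\Omega\in\mathbb R^{m\times l}$, and find $Y$ with $l$ orthonormal columns whose range contains that of $(MM^\top)^q\Omega$. Let $\Omega_1$ hold the coordinates of $\Omega$ along the first $l$ left singular vectors of $M$.

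If $\sigma_i(M)>\theta$, Lemma 1 shows that $i\le l$ and that $\sigma_i^{-2q}(MM^\top)^q\Omega\Omega_1^{-1}\mathbf e_i$ differs from the $i$-th left singular vector by at most

$$(1-\tfrac1{2J})^{2q}\|\Omega\|_{\rm op}\|\Omega_1^{-1}\|_{\rm op}.$$

With the required probability, both Gaussian norms are polynomial in $m\gamma/\beta$. Thus $q=\tilde O(1)$ makes $e=\|(I-YY^\top)H^*\|_F$ smaller than any prescribed inverse polynomial.

The function $F(H)=\frac12\|H-M\|_F^2+\theta\|H\|_*$ is 1-strongly convex and is minimized at $H^*$. Among matrices with columns in the range of $Y$, it is minimized at $H_1=Y\mathcal S_\theta(Y^\top M)$. Therefore

$$\tfrac12\|H_1-H^*\|_F^2\le F(YY^\top H^*)-F(H^*)\le e\|M\|_F+e^2/2.$$

An approximate SVD of $Y^\top M$ now gives $H=\sum_iz_i\mathbf u_i\mathbf v_i^\top$ with $\|H-H^*\|_F\le\zeta^2$, for any prescribed inverse polynomial $\zeta$. Discard the terms with $z_i\le\zeta$, call the result $H'$, and return $\hat A_j=w_jH'$.

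We next construct $N_j$. The matrix $Z=M-H^*$ satisfies $\|Z\|_{\rm op}\le\theta$ and $\langle Z,H^*\rangle=\theta\|H^*\|_*$. Hence

$$\sum_iz_i(\theta-\mathbf u_i^\top Z\mathbf v_i)=\theta\|H\|_*-\langle Z,H\rangle\le2\theta\sqrt n\,\zeta^2,$$

and each summand is nonnegative. Let $U,V$ contain the retained vectors, and put

$$Z'=\theta UV^\top+(I-UU^\top)Z(I-VV^\top).$$

Summing over the retained terms,

$$\|Z-Z'\|_F^2\le\sum_i\big(\|Z\mathbf v_i-\theta\mathbf u_i\|_2^2+\|Z^\top\mathbf u_i-\theta\mathbf v_i\|_2^2\big)\le4\theta\sum_i(\theta-\mathbf u_i^\top Z\mathbf v_i)\le8\theta^2\sqrt n\,\zeta.$$

Then $N_j=H'+Z'$ satisfies $\mathcal S_\theta(N_j)=H'$. Since $\|H'-H^*\|_F\le\zeta^2+\sqrt n\,\zeta$, a small enough $\zeta$ gives $\|N_j-M\|_F\le\delta$. The procedure uses $\tilde O(1)$ products and factorizations of width $l$. ∎

### Proof of Lemma 3

Call $k$ a *jump* of $\mathbf x\in\mathcal M$ if $x_k>x_{k+1}$, where $x_{n+1}=0$. We use the following observation. If $\mathbf x,\mathbf z\in\mathcal M$ and $\langle\mathbf 1_k,\mathbf x\rangle\le\langle\mathbf 1_k,\mathbf z\rangle$ at every jump of $\mathbf x$, then this holds for all $k$. Indeed, both sides vanish at $k=0$. The left side is linear between jumps and constant after the last one, while the right side is concave and nondecreasing.

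The cone $\mathcal M$ is generated by the vectors $\mathbf 1_k$. The optimality conditions for the projection therefore say that

$$\langle\mathbf 1_k,\mathbf x_j\rangle\ge\langle\mathbf 1_k,\mathbf a_j\rangle-\rho\sqrt k,\quad\text{with equality at every jump of }\mathbf x_j.\tag{6}$$

At the last jump $k$, subtracting (6) at $k-1$ gives $0<(\mathbf x_j)_k\le(\mathbf a_j)_k$. Thus $\hat X_j$ needs only stored singular vectors.

Projection is nonexpansive and $\mathbf a_j\in\mathcal M$. Since $q_i^2\le1/i$, we get $\|\mathbf x_j-\mathbf a_j\|_2\le\rho\|\mathbf q\|_2\le\rho\sqrt J$. This proves the distance bound.

By (6) and the observation, $\langle\mathbf 1_k,\mathbf x_j\rangle\le\langle\mathbf 1_k,\mathbf a_j\rangle$ for all $j$ and $k$. A jump $k$ of $\mathbf x=\sum_j\mathbf x_j$ is a jump of some $\mathbf x_j$. If no index is violated, it follows that

$$\langle\mathbf 1_k,\mathbf x\rangle\le\langle\mathbf 1_k,\mathbf a\rangle-\rho\sqrt k\le\langle\mathbf 1_k,\mathbf y\rangle\le\|\operatorname{diag}(\mathbf y)\|_{(k)}.$$

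The observation extends the outer inequality to all $k$. Since $\|\sum_j\hat X_j\|_{(k)}\le\langle\mathbf 1_k,\mathbf x\rangle$ and $\operatorname{diag}(\mathbf y)\in\mathcal K$, dominance proves feasibility. ∎

### Proof of Lemma 4

**Step 1: the stored vectors detect the violation.** We show that

$$\langle S,W(M)\rangle\ge\langle\mathbf s,\mathbf a\rangle-8J^2\delta.\tag{7}$$

Let $W_{\ge j}=\sum_{i\ge j}A_i$, with $W_{\ge J}=0$. Let $P_j,P_j'$ project onto the spans of the left and right vectors collected from levels $j$ and higher.

The pairs collected from level $j$ are leading singular pairs of $N_j$. They are therefore leading pairs of $B=W_{\ge j+1}(N_j)$, and also of $P_jBP_j'$. Extend them by further leading pairs of $P_jBP_j'$ with nonzero singular values, up to $k$ pairs in total. Let $S_0$ be the sum of their outer products.

Then $S_0=P_jS_0P_j'$ and $\langle S_0,B\rangle=\|P_jBP_j'\|_{(k)}$. Moreover, $\langle S_0,\hat A_j\rangle=\|\hat A_j\|_{(k)}$, because pairs are added only when all pairs of $\hat A_j$ were collected. Compressing to smaller subspaces cannot increase a Ky Fan norm, so

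$$\|P_jW_{\ge j}(N_j)P_j'\|_{(k)}\ge\|\hat A_j\|_{(k)}+\|P_{j+1}W_{\ge j+1}(N_j)P_{j+1}'\|_{(k)}.$$

For $j<J-1$, the map $W_{\ge j+1}$ is $Jw_{j+1}$-Lipschitz and $\|N_j-N_{j+1}\|_F\le4\delta/w_{j+1}$. Replacing $N_j$ by $N_{j+1}$ in the last term thus costs at most $4J\delta\sqrt k$. Also $\|W(N_0)-\hat W\|_F\le4J\delta$. Iterating gives

$$\|P\hat WP'\|_{(k)}\ge\langle\mathbf 1_k,\mathbf a\rangle-4J^2\delta\sqrt k.$$

After dividing by $\sqrt k$, the approximate SVD loses at most $2\delta$, and (4) loses at most $2J\delta$. This proves (7).

**Step 2: the potential has little curvature along $S$.** Let $0\le\tau\le\alpha$, and suppose $\Psi(M-\tau S)\le100J^2$. By Lemma 1, the matrix $E_j=\mathcal S_{\theta_j}(M)-\mathcal S_{\theta_j}(M-\tau S)$ has rank at most $3200J^22^j$. Since $\|S\|_F\le1$ and $\|S\|_{\rm op}\le k^{-1/2}$,

$$\langle E_j,S\rangle\le\kappa_j\|E_j\|_F,\qquad\kappa_j^2=\min\{1,3200J^22^j/k\}.$$

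Then (2) gives $\|E_j\|_F\le\tau\kappa_j$, so $\langle E_j,S\rangle\le\tau\kappa_j^2$. By (3), $w_j\le w_\ell$ for $j\ge\ell$, and $2^jw_j/k\le w_\ell$ for $j\le\ell$. Therefore

$$\langle S,W(M-\tau S)\rangle\ge\langle S,W(M)\rangle-3200J^3w_\ell\tau\ge\langle\mathbf s,\mathbf y\rangle+92J^3\delta,\tag{8}$$

where we used (7), the violation at $k$, and $w_\ell\tau\le\delta$.

The right side is positive. Thus $\tau\mapsto\Psi(M-\tau S)$ decreases for as long as it is at most $100J^2$. It starts strictly below that value, so by continuity it decreases on all of $[0,\alpha]$, and (8) holds throughout.

**Step 3: the decrease of $\Phi$.** Integrate (8) and use $\langle S,U\rangle\le\langle\mathbf s,\sigma(U)\rangle$. The change in $\Psi(M)-\langle M,U\rangle$ is at most

$$\alpha\langle\mathbf s,\sigma(U)-\mathbf y\rangle-92J^3\alpha\delta.$$

Next, $\|\mathbf w\circ\mathbf s\|_w^2\le\sum_{j\le\ell}2^jw_j/k\le Jw_\ell$. The change in $\frac12\|\mathbf y-\sigma(U)\|_w^2$ is therefore at most

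$$\alpha\langle\mathbf s,\mathbf y-\sigma(U)\rangle+\tfrac12J\alpha\delta+\tfrac12\delta^2.$$

The linear terms cancel. Since $\delta\le\alpha$, the sum is at most $-12J^2\alpha\delta=-12J^2/(\gamma w_\ell)$. ∎

### Proof of Corollary 1

Let $\gamma=\lfloor1/(2\varepsilon^2)\rfloor$. If $\gamma=0$, play zero, which has regret at most $T\le\sqrt2\,\varepsilon T$. Otherwise split the rounds into $\gamma$ blocks of length at most $2T/\gamma$. Hold the decision fixed on each block, and give LMD the sum of the block's subgradients.

Theorem 1 gives regret $\tilde O(T/\sqrt\gamma)=\tilde O(\varepsilon T)$. A level that does any work has $w_j\ge\varepsilon^2$. Since $w_j=d_k^2$ for some $k\ge2^j$, it satisfies $2^j\gamma w_j\le\mathcal N(\varepsilon)$. Summing over the levels proves the claim. ∎

### Proof of Theorem 2

Give each copy of LMD failure probability $\beta/(T|\mathcal H|)$, and pad its last block with zero gradients if necessary. For losses in $[-1,1]$, exponential weights has regret at most $\sqrt{2T\ln|\mathcal H|}$ against each expert (Cesa-Bianchi and Lugosi 2006).

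Fix $\gamma\in\mathcal H$. On each of its blocks, let $U$ minimize the first loss of the block. In every later round of that block, $f_t(U)-\min_{\mathcal K}f_t$ is at most twice the variation within the block. Convexity and Theorem 1 give

$$R_D\le\sqrt{2T\ln|\mathcal H|}+6610J^{9/2}\frac T{\sqrt\gamma}+2(\gamma-1)V_T.$$

Take the largest $\gamma\in\mathcal H$ not exceeding $\max\{1,(T/V_T)^{2/3}\}$ to obtain the regret bound.

For the cost, $w_j2^{j(\omega-2)}\le r_\omega(\mathcal K)$ for every $j$, and $r_\omega(\mathcal K)\ge w_0\ge1/J$. It remains to sum the bounds of Theorem 1 over levels, copies and experts. ∎

### Proof of Theorem 3

Split the rounds into $h\le T$ phases, each of length at least $T/(2h)$. Let $O_1,\dots,O_h$ be independent uniformly random orthogonal $k\times k$ matrices, where $O_i$ is first used in phase $i$. Charge an operation to the phase of the next decision.

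The following lemma shows that old pool members cannot replace new operations. It uses the sign-counting method of Alon, Frankl, and Rödl (1985) and a Gaussian comparison (see Tropp 2012).

**Lemma 5** *There are absolute constants $c_1,k_0>0$ such that the following holds for $k\ge\max\{k_0,\ln T\}$. Let $\mathcal L$ be a linear map into $\mathbb R^{k\times k}$. Suppose the image of each new pool member is a linear combination of two earlier images plus a matrix of rank at most two. Let $Y_i$ be determined before phase $i$, and put*

$$e_i=\min\Big\{1,\ \min_{t\in\text{phase }i}\|\mathcal L(X_t)-Y_i-O_i\|_F/\sqrt k\Big\}.$$

*If $Q\le c_1kh$, then $\frac1h\sum_i\mathbb Ee_i\ge1/14$.*

*Proof.* Let $s=\lfloor c_0k\rfloor$ for a small constant $c_0$, and take $k_0$ large enough that $s\ge4$. Condition on the history before phase $i$. The images of the pool, together with $Y_i$, form a set of at most $Q+2\le e^{3k}$ matrices. Let $\mathcal Y$ consist of all linear combinations of $s$ of them plus a matrix of rank at most $s$. If the phase uses at most $s/4$ operations, then $\mathcal L(X_t)-Y_i\in\mathcal Y$ throughout it.

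Warren's theorem states that $N$ polynomials of degree at most $d$ in $\nu\le N$ variables have at most $(8edN/\nu)^\nu$ sign patterns in $\{-1,0,1\}^N$ (see Alon 1995). Once the $s$ matrices are chosen, the entries of a member of $\mathcal Y$ are quadratic in at most $3ks$ variables. Hence the set $\mathcal E$ of sign matrices of $\mathcal Y$ satisfies

$$\ln|\mathcal E|\le3ks+3ks\ln\frac{16ek}{3s}\le\frac{k^2}{72}$$

when $c_0$ is small enough.

A standard Gaussian $k\times k$ matrix has a polar decomposition $\Gamma=OR$, where $O$ is uniform and independent of $R$, and $\mathbb ER=\kappa I$. A randomly chosen singular value of $\Gamma$ has second moment $k$ and fourth moment $k(2k+1)$. Hölder's inequality in the form $\mathbb E|z|\ge(\mathbb Ez^2)^{3/2}/(\mathbb Ez^4)^{1/2}$ gives

$$O=\mathbb E[\Gamma\mid O]/\kappa,\qquad\kappa\ge\sqrt{k/3}.\tag{9}$$

By Jensen's inequality and the bound for a Gaussian maximum,

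$$\mathbb E\max_{\Sigma\in\mathcal E}\langle\Sigma,O\rangle\le\frac{k\sqrt{2\ln|\mathcal E|}}\kappa\le\frac{k^{3/2}}{2\sqrt3}.$$

An entry of $O$ has second moment $1/k$ and fourth moment at most $3/k^2$, so $\mathbb E\sum_{a,b}|O_{ab}|\ge k^{3/2}/\sqrt3$. For any matrix $Y$,

$$k\|Y-O\|_F\ge\sum_{a,b}|Y_{ab}-O_{ab}|\ge\tfrac12\Big(\sum_{a,b}|O_{ab}|-\langle\operatorname{sign}Y,O\rangle\Big).$$

It follows that $\mathbb E\operatorname{dist}(O_i,\mathcal Y)\ge\sqrt k/7$. This distance never exceeds $\sqrt k$, since $0\in\mathcal Y$. For small $c_1$, at most $4Q/s\le h/14$ phases use more than $s/4$ operations. Therefore $\sum_i\mathbb Ee_i\ge h/7-h/14$. ∎

**Part 1.** Take $k=n$. Let $Z_i$ have $d_nO_i/\sqrt n$ as its top square block and zeros elsewhere, so $Z_i\in\mathcal K$ by (1). In phase $i$, use the loss $\|X-Z_i\|_F$. Then $V_T\le2d_nh$.

Apply Lemma 5 with $Y_i=0$ and with $\mathcal L$ equal to the top block multiplied by $\sqrt n/d_n$. If $Q\le c_1nh$, it gives $\mathbb ER_D\ge d_nT/28$.

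Choose $h=\lfloor c'Td_n^2/(\Lambda^3D^2)\rfloor$. Since $d_n^2\ge D^2/n$, we have $h\ge1$ when $C\ge1/c'$. Then $\Lambda$-optimality gives

$$\mathbb ER_D\le\big(\sqrt{c'}+(2c')^{1/3}\big)d_nT.$$

For small $c'$ the two bounds contradict each other. Hence $Q>c_1nh=\Omega(r(\mathcal K)T/\Lambda^3)$.

**Part 2.** Choose $(a',b')$ on the planar $\ell_p$ unit circle with $a'>b'>0$, and obtain $(a,b)$ by adding an outer unit normal. Then $(a',b')$ is the projection of $(a,b)$ onto the planar ball. Since $p\ne2$, we have $ba'-ab'\ne0$.

Take $k=\lfloor n/2\rfloor$, and use the loss $\|X-Z_i\|_F$ with $Z_i=k^{-1/p}\operatorname{diag}(aO_i,bO_i)$, padded with zeros. Projection onto $\mathcal K$ acts on singular values, so the minimizer is $X_i^*=k^{-1/p}\operatorname{diag}(a'O_i,b'O_i)$. In terms of the two diagonal blocks, set

$$\mathcal L(X)=k^{1/p}\,\frac{bX_{11}-aX_{22}}{ba'-ab'}.$$

Then $\mathcal L(X_i^*)=O_i$ and $\mathcal L(Z_i)=0$. Every available subgradient at $X$ is a multiple of some $X-Z_i$, so its image is a multiple of $\mathcal L(X)$. A rank-one matrix has an image of rank at most two. Thus Lemma 5 applies with $Y_i=0$, and $\|X_t-X_i^*\|_F\ge c_pd_ne_i$ in phase $i$.

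For $X\in\mathcal K$, the projection inequality gives

$$\|X-Z_i\|_F^2\ge\|X_i^*-Z_i\|_F^2+\|X-X_i^*\|_F^2.\tag{10}$$

As $\|X_i^*-Z_i\|_F=O(d_n)$, each round of phase $i$ has regret at least $c_p'd_ne_i^2$. If $Q\le c_1kh$, Jensen's inequality gives $\mathbb ER_D=\Omega_p(d_nT)$. Since $V_T=O(d_nh)$, we conclude as in Part 1.

**Part 3.** Let $h=\lfloor d_k^2/\varepsilon^2\rfloor$, so that $1\le h\le T$ and $kh\ge\mathcal N(\varepsilon)/2$. Put $\mu=d_k/(8\sqrt{kh})$. Let $Z_i$ have $\mu(O_1+\dots+O_i)$ as its upper left block and zeros elsewhere. In phase $i$, use the linear loss with gradient

$$\nabla_t=(X_t-Z_i)/\|X_t-Z_i\|_F,$$

taken to be zero if $X_t=Z_i$.

The later increments have mean zero and are independent of $\nabla_t$. Apply Lemma 5 with $Y_i=O_1+\dots+O_{i-1}$ and with $\mathcal L$ equal to the upper left block divided by $\mu$. This gives

$$\mathbb E\sum_t\langle\nabla_t,X_t-Z_h\rangle=\mathbb E\sum_i\sum_{t\in\text{phase }i}\|X_t-Z_i\|_F\ge\frac{T\mu\sqrt k}{28}\ge\frac{\varepsilon T}{224}.$$

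It remains to make the comparator feasible. We use (1), (9), and the standard bound $\Pr[\|\Gamma\|_{\rm op}>2\sqrt k+u]\le e^{-u^2/2}$. They give

$$\mathbb E\operatorname{dist}(Z_h,\mathcal K)\le d_k\,\mathbb E\Big(\frac{\|\sum_iO_i\|_{\rm op}}{8\sqrt h}-1\Big)_+\le d_k\,\mathbb E\Big(\frac{\|\Gamma\|_{\rm op}}{4\sqrt k}-1\Big)_+\le d_ke^{-2k}.$$

Since $d_k\le\varepsilon\sqrt T$ and $k\ge C\ln(2T)$, this is at most $\varepsilon/448$. Comparing with the projection of $Z_h$ onto $\mathcal K$ gives $\mathbb ER_S\ge\varepsilon T/448$. ∎

### Proof of Theorem 4

Implicit constants in this proof depend only on $p$. Given a pair $B_1,B_2$ and a small $\tau>0$, let

$$H=\begin{pmatrix}0&B_1&0\\-B_1^\top&0&B_2\\0&-B_2^\top&0\end{pmatrix},\qquad Z=2n^{-1/p}(I+\tau H).$$

Let $\lambda_i\in[0,4]$ be the eigenvalues of $H^\top H=-H^2$. The singular values of $n^{1/p}Z$ are

$$z_i=2\sqrt{1+\tau^2\lambda_i}=2+\tau^2\lambda_i+O(\tau^4).$$

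Let $X^*$ be the projection of $Z$ onto $\mathcal K$, and let $x_i$ be the singular values of $n^{1/p}X^*$. If $p=\infty$, then $x_i=1$. Otherwise $\frac1n\sum_ix_i^p=1$, and each $x_i$ is the image of $z_i$ under the proximal map of $\nu|x|^p/p$ for a common multiplier $\nu$. This map is nonexpansive, so $x_i=1+O(\tau^2)$. Expanding $x_i+\nu x_i^{p-1}=z_i$ gives $\nu=1+O(\tau^2)$ and

$$x_i=1+\frac{\tau^2\lambda_i+1-\nu}p+O(\tau^4).$$

In all cases, $2x_i/z_i=c+\tau^2(\frac1p-\frac12)\lambda_i+O(\tau^4)$ for a scalar $c$ independent of $i$. Therefore

$$n^{1/p}X^*=(I+\tau H)\Big(cI+\tau^2\big(\tfrac12-\tfrac1p\big)H^2+E\Big),\qquad\|E\|_{\rm op}=O(\tau^4).$$

The $(1,3)$ block of this matrix is $\tau^2(\frac12-\frac1p)B_1B_2$, up to $O(\tau^3)$ in operator norm. For any $\bar X$, rescaling its $(1,3)$ block thus estimates $B_1B_2$ with Frobenius error

$$O\Big(\sqrt N\Big(\tau+\frac{\|\bar X-X^*\|_F}{\tau^2d_n}\Big)\Big).\tag{11}$$

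Now give each of the $h$ pairs a phase of $B$ rounds, with loss $\|X-Z\|_F$ for its own $Z$. Values and subgradients take $O(n^2)$ time. Since $\|Z\|_F\le3d_n$, we have $V_T\le6d_nh$. As $B\ge C\Lambda^3D^2/d_n^2$, optimality gives

$$\mathbb ER_D/T\le\big(C^{-1/2}+(6/C)^{1/3}\big)d_n.$$

Let $\bar X$ be the average decision in a phase, and let $g$ be the average regret in that phase. Convexity and (10) give

$$\|\bar X-X^*\|_F\le\sqrt{6d_ng}+g.$$

Choose $\tau$ to be a small multiple of $\xi$, and then choose $C$ large. By Jensen's inequality, the average expectation of (11) is at most $\xi\sqrt N$. The total time is $O(hB\mathcal T)$. ∎

## Conclusion

We have shown that the benchmark dynamic regret rate on a unitarily invariant norm ball costs $\tilde\Theta(r(\mathcal K))$ rank-one updates per round, and that $\mathcal N(\varepsilon)$ governs the tradeoff for static regret. With fast matrix multiplication, nearly linear time per round suffices on every Schatten-$p$ ball with $p\le2/(\omega-1)$. For the remaining $p\ne2$, a polynomially faster learner would require faster approximate matrix multiplication.

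Our costs are amortized and assume exact arithmetic. The constants and logarithmic factors are large, and we have not run experiments. Strongly convex losses and semidefinite constraints are not treated here.
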